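\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ren}{\mathsf{r}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ko}{\mathsf{ko}}
\newcommand{\Rep}{\mathrm{Repair}}
\newcommand{\Res}{\mathrm{Reset}}

\title{Finite Approximation of Labelled Markov Processes with Renewal:
Characterisation and Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask when a labelled Markov process (LMP) can be approximated by finite LMPs in the
undiscounted metric for distribution bisimulation. We characterise this for renewal LMPs,
in which one action restarts the process and no other action can be refused: additive
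approximation of the process amounts to multiplicative approximation of its refusal
probabilities. A rigidity theorem follows. Apply two fixed operators, each adding one state,
to an arbitrary LMP $\M$. If $\M$ is distribution bisimilar to a finite LMP, so is the result.
Otherwise no finite LMP comes closer to the result than the trivial distance $1/2$. An
analogous dichotomy holds for approximation by real weighted automata. As a concrete case,
a repairable one-room heating model with Gaussian noise is at distance at least $1/2$ from
every finite LMP and every weighted automaton.
\end{abstract}

\section{Introduction}
\subsection{Finite Models of Labelled Markov Processes}

A labelled Markov process reacts to each action by moving to a random state or by refusing
the action. Its state space may be continuous, so the usual first step of verification is to
replace it by a finite model. The error of this step is normally controlled over a bounded
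horizon, or with a discount on the future. For a system that is meant to run indefinitely, one
would like a single finite model that is accurate on all action sequences. The following
simplified relative of the heating benchmark in \cite{AKLP10,YJZ17} illustrates the question.

\begin{example}\label{ex:heater}
Fix $\beta>0$. The temperature of a room, measured from its set point, evolves by
\[
x_{k+1}=x_k+\beta+\xi_k \quad(\text{heater on}),\qquad
x_{k+1}=x_k-\beta+\xi_k \quad(\text{heater off}),
\]
where the $\xi_k$ are independent standard normal variables. The system fails when the
temperature leaves $[-1,1]$. A third action, repair, is accepted only after a failure, and it
restores the initial distribution. An action sequence is thus a series of attempts separated by
repairs. It is refused exactly when one of these attempts ends without failure.

The dynamics have smooth positive densities on a compact interval, and each single attempt is
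easy to approximate. We will nevertheless prove that no finite model, of any size, predicts the
acceptance probabilities of all action sequences with a smaller worst-case error than the
constant guess $1/2$.
\end{example}

\subsection{Related Work and Motivation}

Finite approximation is a basic tool in the theory of LMPs, and several schemes converge in the
discounted state-based metrics \cite{DGJP03,CDPP14}. Yang, Jansen and Zhang \cite{YJZ17},
following \cite{FZ14}, introduced distribution bisimulation for LMPs together with metrics
$d^c$, $0<c\le1$. They identified $d^1$ with the equivalence metric, which compares the
probabilities of all words. They showed that it behaves well under synchronous composition,
and they named an approximation scheme as their first open direction. For $c<1$ and finitely
many actions, truncating the tree of words gives such a scheme. The case $c=1$ is our subject.

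The known positive results limit either the horizon or the dynamics. The error bounds of
\cite{AKLP10,BA17} deteriorate as the horizon grows. Kontoyiannis and Meyn \cite{KM17}
approximate a single uncontrolled diffusion under a Lyapunov condition. Rabin's stability
theorem \cite{Rab63} needs strictly positive stochastic matrices; see also \cite{Paz71}.
Approximate minimisation of weighted automata was studied in \cite{BPP15} for square-summable
functions. On the negative side, finite probabilistic automata cannot track irrational
rotations, and they are weaker than quantum automata on unary promise problems \cite{GY18}.
This obstruction says nothing about Example~\ref{ex:heater}, and it disappears if weighted
automata are admitted as approximants.

\emph{Exact} finite realisation is a classical topic. Heller \cite{Hel65} characterised it by
invariant polyhedral cones, and Fox and Rubin \cite{FR68} showed that finite dimension does not
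suffice. We connect this exact theory with approximation. As far as we know, no earlier result
derives exact finite realisability of an LMP from an approximation with constant additive error.

Several ingredients of our proofs have a history. Repetition was used to amplify rare events by
Freivalds \cite{Fre81} and by Gimbert and Oualhadj \cite{GO10}. Limits of products of stochastic
matrices, and their idempotents, are central in \cite{Fij17}. Comparison of automata up to a
constant factor is the subject of \cite{CKMP22}. The averaging argument of
Lemma~\ref{lem:erg} is familiar from the uniqueness of Gibbs measures for matrix products
\cite{FK11}, and related rigidity phenomena for matrix semigroups appear in \cite{PV17}. Our main
new step is Proposition~\ref{prop:extract}. It extracts a multiplicative approximation from an
\emph{arbitrary} additive approximant, whose states need not be related to those of the given
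process.

We prove the following.
\begin{itemize}
\item For every renewal LMP we bound the distance to the finite LMPs, from above and from
below, by explicit functions of one multiplicative invariant (Theorem~\ref{thm:char}). The
bounds determine exactly when this distance is $0$ and when it is $1/2$.
\item For every LMP $\M$, a finite LMP at distance less than $1/2$ from $\Rep(\Res(\M))$ yields a
finite LMP exactly bisimilar to $\M$ (Theorem~\ref{thm:rigid}). So a class of LMPs that is closed
under these two operators has an approximation scheme for $d^1$ only if all its members are
already finite up to bisimilarity.
\item Suppose that $\M$ has finitely many actions, densities bounded above and below, and a
uniformly positive refusal probability. Then the distance from $\Rep(\M)$ to the finite LMPs is
$0$ or $1/2$, according to whether an associated stationary process is hidden Markov
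(Theorem~\ref{thm:pos}). This settles Example~\ref{ex:heater}.
\end{itemize}
Each of the three theorems has a counterpart for approximation by real weighted automata.

\section{Finite Approximation}
The standard facts about linear representations that we use are collected in
Appendix~\ref{app:basics}.

\subsection{Trace Functions and the Equivalence Metric}

\begin{definition}
An LMP $\M=(S,\Sigma,(\tau_a)_{a\in\A},\pi)$ consists of a measurable space $(S,\Sigma)$, a
subprobability kernel $\tau_a$ for each $a$ in a countable set $\A$, and an initial probability
distribution $\pi$. Its \emph{trace function} is
\[
f_\M(a_1\cdots a_k)=(\pi\tau_{a_1}\cdots\tau_{a_k})(S).
\]
The \emph{equivalence metric} on LMPs with the same actions is
$D(\M,\N)=\sup_{w}|f_\M(w)-f_\N(w)|$.
\end{definition}

By \cite[Sect.~4]{YJZ17}, $D$ is the distance $d^1$ of the initial distributions, and it vanishes
exactly on distribution bisimilar LMPs. Below, \emph{bisimilar} always has this meaning.

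A \emph{linear representation} of dimension $d$ is a triple $(y,(M_a)_{a\in\A},x)$ of a real row
vector, real $d\times d$ matrices and a real column vector. It computes the function
$w\mapsto yM_wx$, where $M_{a_1\cdots a_k}=M_{a_1}\cdots M_{a_k}$. Such functions are called
\emph{rational}; they are the functions of real weighted automata. A representation is
\emph{nonnegative} if all its entries are. If $y$ is a distribution, the $M_a$ are stochastic and
$x\in[0,1]^d$, we speak of an \emph{acceptance function}. These are the functions of finite
probabilistic automata. The trace function of an $n$-state LMP is an acceptance function of
dimension $n+1$, obtained by adding a dead state.

\begin{definition}
For an LMP $\N$ let
\[
D_\fin(\N)=\inf_{\F\text{ finite LMP}}D(\N,\F),\qquad
D_\lin(\N)=\inf_{F\text{ rational}}\ \sup_w|f_\N(w)-F(w)|.
\]
\end{definition}

Always $0\le D_\lin(\N)\le D_\fin(\N)\le1/2$, because a two-state LMP can give probability $1/2$
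to every nonempty word. For nonnegative functions we write $g\asymp g'$ if $cg\le g'\le Cg$
for some constants $0<c\le C$.

\subsection{Renewal Processes}

\begin{definition}
A \emph{renewal LMP} has actions $\A\cup\{\ren\}$, where $\ren\notin\A$, and satisfies
\[
\tau_a(s,S)=1\quad(a\in\A),\qquad \tau_\ren(s,\cdot)=(1-\kappa(s))\,\pi
\]
for all states $s$ and a measurable function $\kappa:S\to[0,1]$. Its \emph{hazard}
$h:\A^*\to[0,1]$ is $h(u)=\int\kappa\,\mathrm{d}(\pi\tau_u)$, the probability that $\ren$ is
refused after $u$.
\end{definition}

The trace function of a renewal LMP $\N$ is
\begin{equation}\label{eq:trace}
f_\N(u_1\ren\,u_2\ren\cdots u_m\ren\,u)=\prod_{i=1}^m\bigl(1-h(u_i)\bigr)
\qquad(u_1,\dots,u_m,u\in\A^*).
\end{equation}
We call the words $u_i$ \emph{rounds}. Every function $\A^*\to[0,1]$ is the hazard of a renewal
LMP with state space $\A^*$. The following operator turns any LMP into a renewal LMP.

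\begin{definition}
$\Rep(\M)$ has one new state $\bot$ and one new action $\ren$. Under $a\in\A$, a state $s\in S$
moves according to $\tau_a(s,\cdot)$ and sends the missing mass to $\bot$, while $\bot$ stays
in place. The action $\ren$ is refused in $S$ and leads from $\bot$ to $\pi$. The initial
distribution remains $\pi$.
\end{definition}

The hazard of $\Rep(\M)$ is $f_\M$. Example~\ref{ex:heater} has this form.

\section{Characterisation of Approximability}

\subsection{Distortion}

\begin{definition}
Let $h:\A^*\to[0,1]$. A function is \emph{$h$-admissible} if it is a finite real linear
combination of acceptance functions, each of which is bounded by a constant multiple of $h$.
The \emph{distortion} $\lambda_\fin(h)\in[1,\infty]$ is the infimum of all $\lambda\ge1$ for
which some $h$-admissible $P$ satisfies
\begin{equation}\label{eq:ratio}
h(u)/\lambda\le P(u)\le h(u)\qquad\text{for all }u\in\A^*.
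\end{equation}
We define $\lambda_\lin(h)$ in the same way, with $P$ ranging over all rational functions.
\end{definition}

For $\lambda\ge1$ put $\Delta(\lambda)=\max_{t\ge0}(e^{-t}-e^{-\lambda t})$. For $\lambda>1$ this
equals $(1-1/\lambda)\lambda^{-1/(\lambda-1)}$. The function $\Delta$ increases strictly and
continuously from $\Delta(1)=0$ to the limit $1$.

\begin{theorem}\label{thm:char}
Let $\N$ be a renewal LMP with hazard $h$, let $*\in\{\fin,\lin\}$, and put
$\lambda=\lambda_*(h)$. Then
\[
\frac{\Delta(\lambda)}2\ \le\ D_*(\N)\ \le\ \frac{\lambda-1}{2\lambda-1},
\]
where both bounds are read as $1/2$ for $\lambda=\infty$. In particular, $D_*(\N)=0$ if and only
if $\lambda=1$, and $D_*(\N)=1/2$ if and only if $\lambda=\infty$.
\end{theorem}

We prove the two inequalities in the next two subsections. First we show that intermediate
distances occur, and that the two classes of approximants differ.

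\begin{example}
Let $\A=\{a\}$ and $h(a^j)=2^{-j}(2+\cos j)/3$. This function is rational, so $D_\lin=0$.
If $p$ is an acceptance function with $p(a^j)=O(2^{-j})$, then $2^jp(a^j)$ is asymptotically
periodic (Appendix~\ref{app:basics}). The same therefore holds for $2^jP(a^j)$ whenever $P$ is
$h$-admissible. On every arithmetic progression, $2^jh(a^j)$ is dense in $[1/3,1]$, so
$\lambda_\fin(h)\ge3$. The choice $P(a^j)=2^{-j}/3$ gives equality. Hence
$0.19<D_\fin\le0.4$.
\end{example}

\subsection{From Additive to Multiplicative Error}

An approximant may change its state in many ways that have nothing to do with the hazard.
We remove these by inserting, between rounds, limits of random action sequences whose total
hazard tends to zero. After this, the effect of a round $u$ differs from the identity by
$O(h(u))$, and one linear measurement of the difference recovers $h(u)$.

\begin{proposition}\label{prop:extract}
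Let $\N$ be a renewal LMP with hazard $h$. Let $(y,(M_a),x)$ be a linear representation of
dimension $d$ over $\A\cup\{\ren\}$ such that the set of all $M_w$ is bounded and
\[
|yM_wx-f_\N(w)|\le\epsilon<1/2\qquad\text{for all }w.
\]
Let $\lambda>1$ satisfy $\Delta(\lambda)>2\epsilon$. Then there are $k\le d$, a $k\times d$
matrix $U$, a $d\times k$ matrix $V$, a constant $C$ and a linear functional $\Lambda$ on
$k\times k$ matrices such that $Q_u=UM_uM_\ren V$ satisfies
\[
\|Q_u-I\|\le C\,h(u),\qquad h(u)/\lambda\le\Lambda(Q_u-I)\le h(u)\qquad(u\in\A^*).
\]
If all matrices of the representation are stochastic, then $U$ and $V$ can be chosen stochastic.
\end{proposition}

The proof is in Appendix~\ref{app:extract}.

\begin{corollary}\label{cor:extract}
Let $\N$ be a renewal LMP with hazard $h$, let $\epsilon<1/2$, and let $\lambda>1$ satisfy
$\Delta(\lambda)>2\epsilon$.

(1) If a rational function of dimension $n$ is uniformly within $\epsilon$ of $f_\N$, then some
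rational $P$ of dimension at most $n^2+1$ satisfies \eqref{eq:ratio}.

(2) If an $n$-state LMP is within distance $\epsilon$ of $\N$, then some $h$-admissible $P$
satisfies \eqref{eq:ratio}. Moreover, $h\asymp P'$ for a function $P'$ with a nonnegative
representation of dimension at most $(n+1)^2$.
\end{corollary}
\begin{proof}
In both cases we take $P(u)=\Lambda(Q_u-I)$.

(1) The approximant is bounded, so Proposition~\ref{prop:extract} applies to a minimal
representation of it. If $U_i$ are the rows of $U$, then
$P(u)=\sum_{i=1}^kU_iM_ux_i-\Lambda(I)$ for suitable column vectors $x_i$. This has dimension at
most $n^2+1$.

(2) Use the stochastic representation of dimension $n+1$. Each $Q_u$ is stochastic, so its
diagonal is determined by the other entries. Hence $P(u)=\sum_{i\ne j}c_{ij}(Q_u)_{ij}$ with
constants $c_{ij}$. For $i\ne j$, the function $u\mapsto(Q_u)_{ij}$ is an acceptance function
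bounded by a multiple of $h$. So $P$ is admissible. The sum $P'(u)=\sum_{i\ne j}(Q_u)_{ij}$ is
bounded by a multiple of $h$, and $P$ is bounded by a multiple of $P'$. Thus $P'\asymp h$.
Grouping its terms by $i$ gives a nonnegative representation of dimension $k(n+1)$. \qed
\end{proof}

If $D_*(\N)<\epsilon<1/2$, the corollary gives $\Delta(\lambda_*(h))\le2\epsilon$. This proves
the lower bound in Theorem~\ref{thm:char}. Proposition~\ref{prop:extract} also shows that
rounding the probabilities of a finite LMP can be impossible, even with extra states.

\begin{corollary}
Let $\M$ have one state and one action $a$, with a loop of transcendental probability
$p\in(0,1)$. The two-state LMP $\Rep(\M)$ is at distance at least $1/2$ from every finite LMP
with algebraic transition probabilities.
\end{corollary}
\begin{proof}
Otherwise $p^j\asymp P(a^j)$, where $P(a^j)$ is a fixed linear combination of $1$ and the entries
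of $M_a^j$. Then $p=\lim_jP(a^j)^{1/j}$ is the modulus of an eigenvalue of $M_a$, and so it is
algebraic. \qed
\end{proof}

\subsection{From Multiplicative to Additive Error}

For $P:\A^*\to[0,1]$, let $T_P$ be the function given by the right-hand side of
\eqref{eq:trace} with $P$ in place of $h$. If $P$ is rational, so is $T_P$
(Appendix~\ref{app:basics}). For admissible $P$ there is a difficulty: a finite LMP can neither
subtract probabilities nor regain lost mass. We overcome it by sampling.

\begin{proposition}\label{prop:sample}
If $P$ is $h$-admissible and satisfies \eqref{eq:ratio} for some finite $\lambda$, then $T_P$ is
a uniform limit of trace functions of finite LMPs.
\end{proposition}

The proof is in Appendix~\ref{app:sample}. We can now prove the upper bound in
Theorem~\ref{thm:char}.

\begin{proof}
Let $P$ satisfy \eqref{eq:ratio}, and fix a word with rounds $u_1,\dots,u_m$. The polynomial
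$G(z)=\prod_i(1-zh(u_i))$ is convex on $[0,1]$, with $G(0)=1$ and $G(1)=f_\N$. Hence
\[
f_\N\le T_P\le G(1/\lambda)\le1-\frac1\lambda+\frac{f_\N}{\lambda}.
\]
With $\theta=\lambda/(2\lambda-1)$ we obtain
\[
f_\N-\theta T_P\le1-\theta,\qquad \theta T_P-f_\N\le\theta(1-1/\lambda).
\]
Both right-hand sides equal $(\lambda-1)/(2\lambda-1)$. This proves the bound for $D_\lin$. For
$D_\fin$, approximate $T_P$ by Proposition~\ref{prop:sample}. Then add a fresh initial state that
performs the first step with all probabilities multiplied by $\theta$. The empty word causes no
error. Finally, take the infimum over $\lambda$. \qed
\end{proof}

\section{Rigidity}

For recurrent behaviour, a multiplicative approximation with any finite factor can be made
exact. For a measure $\nu$ on infinite sequences, let $\nu[w]$ be the measure of the set of
sequences that begin with $w$.

\begin{lemma}\label{lem:erg}
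Let $\Gamma$ be a countable alphabet and $\nu$ a stationary ergodic probability measure on
$\Gamma^{\mathbb N}$. Suppose that $(y,(M_a)_{a\in\Gamma},x)$ computes a function $P$ with
$P(w)\asymp\nu[w]$. Then there are vectors $y',x'$ such that $\nu[w]=y'M_wx'$ for all
$w\in\Gamma^*$. If the representation is nonnegative, then $y'$ and $x'$ can be chosen
nonnegative.
\end{lemma}

The proof is in Appendix~\ref{app:erg}.

\subsection{Compositionality}

Our second operator makes an arbitrary LMP recurrent. It allows a restart either during normal
operation or immediately after a refusal.

\begin{definition}
$\Res(\M)$ has one new state $\dagger$ and two new actions $\ok$ and $\ko$. Under $a\in\A$, a
state $s\in S$ moves according to $\tau_a(s,\cdot)$ and sends the missing mass to $\dagger$. The
action $\ok$ leads from every state of $S$ to $\pi$, and $\ko$ leads from $\dagger$ to $\pi$. In
all other cases the action is refused. The initial distribution remains $\pi$.
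\end{definition}

\begin{theorem}\label{thm:rigid}
Let $\M$ be any LMP and let $\N=\Rep(\Res(\M))$.

(1) If $D(\N,\F)<1/2$ for some $n$-state LMP $\F$, then $\M$ is bisimilar to an LMP with at most
$2^{(n+1)^2}$ states. Conversely, if $\M$ is bisimilar to a finite LMP, then so is $\N$.

(2) If $\sup_w|f_\N(w)-F(w)|<1/2$ for some rational $F$ of dimension $n$, then $f_\M$ is rational
of dimension at most $n^2+1$. Conversely, if $f_\M$ is rational, then so is $f_\N$.

In particular, each of $D_\fin(\N)$ and $D_\lin(\N)$ is either $1/2$ or $0$, and the value $0$ is
attained by an exact model.
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. Both operators preserve finiteness and bisimilarity.
They are nonetheless enough to rule out a compositional approximation theory for the
equivalence metric.

\begin{corollary}
Let $\mathfrak C$ be a class of LMPs that is closed under $\Res$ and $\Rep$. The following are
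equivalent:
\begin{itemize}
\item $D_\fin(\M)<1/2$ for every $\M\in\mathfrak C$;
\item every $\M\in\mathfrak C$ is a limit of finite LMPs in the metric $D$;
\item every $\M\in\mathfrak C$ is bisimilar to a finite LMP.
\end{itemize}
\end{corollary}

\paragraph{Remark.} The obstruction shows up on finite horizons. Suppose that $\N$ has finitely
many actions and $D_\fin(\N)=1/2$. For all $n$ and $\epsilon<1/2$ there is then a horizon $H$ such
that every $n$-state LMP errs by more than $\epsilon$ on some word of length at most $H$. Indeed,
the $n$-state LMPs that are accurate up to length $H$ form a decreasing sequence of compact sets
with empty intersection.

\subsection{Processes with Positive Densities}

When noise already makes the process forget its past, the operator $\Rep$ alone produces a
dichotomy.

\begin{definition}
An LMP is \emph{uniformly positive} if $\A$ is finite and nonempty, and there are a probability
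measure $m$, jointly measurable densities $p_a$ and constants $b,b'>0$, $\gamma<1$ such that, for
all $a,s,t$,
\[
\tau_a(s,\mathrm dt)=p_a(s,t)\,m(\mathrm dt),\qquad b\le p_a(s,t)\le b',\qquad
\tau_a(s,S)\le\gamma.
\]
\end{definition}

Such an LMP is itself a limit of finite LMPs: since $f_\M(w)\le\gamma^{|w|}$, one can truncate the
tree of words.

Let $K_a$ be the operator of $\tau_a$, which acts on functions from the left and on measures from
the right, and put $K=\sum_aK_a$. By Birkhoff's theorem \cite{Bir57} there are $\rho>0$, a function
$\psi$ and a measure $\ell$ with
\[
K\psi=\rho\psi,\qquad \ell K=\rho\ell,\qquad \ell\psi=1.
\]
Both $\psi$ and $\mathrm d\ell/\mathrm dm$ are bounded above and away from zero. Moreover,
$\rho^{-j}K^jg\to(\ell g)\psi$ uniformly for every bounded measurable $g$. Consequently
\[
\nu_\M[u]=\rho^{-|u|}\,\ell K_u\psi
\]
defines a stationary mixing probability measure on $\A^{\mathbb N}$. It describes the middle of a
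long uniformly random action sequence, conditioned on being accepted. As usual, $\nu_\M$ is called
\emph{hidden Markov} if $u\mapsto\nu_\M[u]$ has a nonnegative representation.

\begin{theorem}\label{thm:pos}
Let $\M$ be uniformly positive.

(1) $D_\fin(\Rep(\M))$ is $0$ if $\nu_\M$ is hidden Markov, and $1/2$ otherwise.

(2) $D_\lin(\Rep(\M))$ is $0$ if $u\mapsto\nu_\M[u]$ is rational, and $1/2$ otherwise.
\end{theorem}

The proof is in Appendix~\ref{app:pos}. We now return to the introductory example.

\begin{corollary}\label{cor:heater}
For every $\beta>0$ and every initial distribution on $[-1,1]$, the repairable heating system of
Example~\ref{ex:heater} satisfies $D_\lin=D_\fin=1/2$.
\end{corollary}
\begin{proof}
The system is $\Rep(\M)$ for a uniformly positive LMP $\M$ on $[-1,1]$. Let $\varphi$ be the
standard normal density, and extend functions on $[-1,1]$ by zero. The two operators of $\M$ are
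$K_\pm g(s)=(\varphi*g)(s\pm\beta)$. They are injective on $L^2[-1,1]$, because $\varphi*g$ is
entire and convolution with $\varphi$ is injective. They are also adjoint to each other. Hence $K$
is self-adjoint, and $\ell$ has a Lebesgue density proportional to $\psi$.

Up to a constant and a permutation of the rows, the Hankel matrix $(\ell K_uK_v\psi)_{u,v}$ is
therefore the Gram matrix of the functions $K_v\psi$. If $\nu_\M$ were rational, their span $W$
would have finite dimension. Injectivity would then give $K_+W=W=K_-W$, so $K_+\psi=K_-g$ on
$[-1,1]$ for some $g\in W$. By analyticity, $(\varphi*\psi)(s+\beta)=(\varphi*g)(s-\beta)$ for all
real $s$. Thus $\psi(s+\beta)=g(s-\beta)$ almost everywhere on $\R$. But for $s$ slightly larger
than $-1-\beta$, the left side is positive and the right side is zero. So $\nu_\M$ is not rational,
and Theorem~\ref{thm:pos} applies. \qed
\end{proof}

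The operator $\Res$ cannot be dropped from Theorem~\ref{thm:rigid}.

\begin{example}
Let $\M$ have the single action $x_{k+1}=x_k+\xi_k$ on $[-1,1]$, with uniform initial distribution.
Then $\nu_\M$ is a point mass, so $D_\fin(\Rep(\M))=0$. However, $f_\M$ is not rational. Otherwise
the Gram argument above would show that the functions $K^j1$ span a space of finite dimension, on
which $K$ is bijective. Then $\varphi*g=1$ on $[-1,1]$, and hence on $\R$, for some compactly
supported $g$. This is impossible, since $\varphi*g$ vanishes at infinity. Therefore
$D_\lin(\Rep(\Res(\M)))=1/2$.
\end{example}

\section{Conclusion}

For renewal LMPs, finite approximation in the equivalence metric is governed by the multiplicative
distortion of the hazard. For an arbitrary LMP placed under reset and repair, any approximation
better than the trivial one already forces an exact finite realisation. Smooth densities and a
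compact state space do not prevent this.

Several questions remain. We have not characterised the limits of finite LMPs among processes
without a renewal action. In Theorem~\ref{thm:char}, the exact distance for $1<\lambda<\infty$ is
left open. We do not know whether the exponential number of states in Theorem~\ref{thm:rigid} is
necessary. Finally, our proofs use compactness, and they give no rate at which the size of an
accurate model must grow with the horizon. Such a rate would be interesting already for
Example~\ref{ex:heater}.

\begin{thebibliography}{99}
\bibitem{AKLP10} Abate, A., Katoen, J.-P., Lygeros, J., Prandini, M.: Approximate model checking of
stochastic hybrid systems. Eur. J. Control 16(6) (2010)
\bibitem{BPP15} Balle, B., Panangaden, P., Precup, D.: A canonical form for weighted automata and
applications to approximate minimization. In: LICS (2015)
\bibitem{BR11} Berstel, J., Reutenauer, C.: Noncommutative Rational Series with Applications.
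Cambridge University Press (2011)
\bibitem{BA17} Bian, G., Abate, A.: On the relationship between bisimulation and trace equivalence
in an approximate probabilistic context. In: FoSSaCS (2017)
\bibitem{Bir57} Birkhoff, G.: Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957)
\bibitem{CDPP14} Chaput, P., Danos, V., Panangaden, P., Plotkin, G.: Approximating Markov processes
by averaging. J. ACM 61(1) (2014)
\bibitem{CKMP22} Chistikov, D., Kiefer, S., Murawski, A.S., Purser, D.: The big-O problem.
Log. Methods Comput. Sci. 18(1) (2022)
\bibitem{DGJP03} Desharnais, J., Gupta, V., Jagadeesan, R., Panangaden, P.: Approximating labelled
Markov processes. Inf. Comput. 184(1) (2003)
\bibitem{Doo42} Doob, J.L.: Topics in the theory of Markoff chains. Trans. Amer. Math. Soc. 52 (1942)
\bibitem{FK11} Feng, D.-J., K\"aenm\"aki, A.: Equilibrium states of the pressure function for
products of matrices. Discrete Contin. Dyn. Syst. 30(3) (2011)
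\bibitem{FZ14} Feng, Y., Zhang, L.: When equivalence and bisimulation join forces in probabilistic
automata. In: FM (2014)
\bibitem{Fij17} Fijalkow, N.: Profinite techniques for probabilistic automata and the Markov monoid
algorithm. Theor. Comput. Sci. 680 (2017)
\bibitem{FR68} Fox, M., Rubin, H.: Functions of processes with Markovian states.
Ann. Math. Statist. 39 (1968)
\bibitem{Fre81} Freivalds, R.: Probabilistic two-way machines. In: MFCS (1981)
\bibitem{GY18} Gainutdinova, A., Yakary{\i}lmaz, A.: Unary probabilistic and quantum automata on
promise problems. Quantum Inf. Process. 17 (2018)
\bibitem{GO10} Gimbert, H., Oualhadj, Y.: Probabilistic automata on finite words: decidable and
undecidable problems. In: ICALP (2010)
\bibitem{Hel65} Heller, A.: On stochastic processes derived from Markov chains.
Ann. Math. Statist. 36 (1965)
\bibitem{KM17} Kontoyiannis, I., Meyn, S.P.: Approximating a diffusion by a finite-state hidden
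Markov model. Stochastic Process. Appl. 127 (2017)
\bibitem{Paz71} Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
\bibitem{PV17} Protasov, V.Yu., Voynov, A.S.: Matrix semigroups with constant spectral radius.
Linear Algebra Appl. 513 (2017)
\bibitem{Rab63} Rabin, M.O.: Probabilistic automata. Inf. Control 6(3) (1963)
\bibitem{YJZ17} Yang, P., Jansen, D.N., Zhang, L.: Distribution-based bisimulation for labelled
Markov processes. In: FORMATS (2017). arXiv:1706.10049
\end{thebibliography}

\appendix

\section{Basics in Linear Representations}\label{app:basics}

We refer to \cite{BR11} for the first three facts.
\begin{itemize}
\item A rational function $F$ has a Hankel matrix $(F(uv))_{u,v}$ of finite rank. Rational
functions are closed under linear combinations and pointwise products.
\item In a representation of minimal dimension, the vectors $yM_u$ span the row space and the
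vectors $M_vx$ span the column space. So each entry of $M_w$ is a fixed linear combination of
finitely many values $F(uwv)$. In particular, if $F$ is bounded, then so is the set of all $M_w$.
\item For a nonnegative representation over one letter, the characteristic roots of largest
modulus of the sequence $F(a^j)$ are equal to that modulus times roots of unity.
\item If the powers of a matrix $Y$ are bounded, then $\frac1N\sum_{j=1}^NY^j$ converges to an
idempotent $E'$ with $YE'=E'$. This is the mean ergodic theorem.
\item An idempotent of rank $k$ factors as $E=VU$ with $UV=I_k$. If $E$ is stochastic, then $U$ and
$V$ can be chosen stochastic \cite{Doo42}. The rows of $U$ are then the stationary distributions
of the recurrent classes, and $V$ contains the absorption probabilities.
\end{itemize}
Finally, if $(y,(M_a),x)$ computes $P$, then $T_P$ is computed by
\[
\tilde y=(y,1),\qquad
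\tilde M_a=\begin{pmatrix}M_a&0\\0&1\end{pmatrix},\qquad
\tilde M_\ren=\begin{pmatrix}-x\\1\end{pmatrix}(y,1),\qquad
\tilde x=\begin{pmatrix}0\\1\end{pmatrix},
\]
because $\tilde y\tilde M_u\tilde M_\ren=(1-P(u))\,\tilde y$.

\section{Proof of Proposition~\ref{prop:extract}}\label{app:extract}
\begin{proof}
\emph{Step 1: a convex monoid.}
By \eqref{eq:trace}, the pairs $(M_w,f_\N(w))$ with $w\in(\A^*\ren)^*$ form a bounded monoid under
componentwise multiplication. Let $\mathcal C$ be its closed convex hull. Multiplication is
bilinear and continuous, so $\mathcal C$ is a compact convex monoid. Every $(X,s)\in\mathcal C$
satisfies $0\le s\le1$ and $|yXx-s|\le\epsilon$.

The set $\mathcal Z=\{X:(X,1)\in\mathcal C\}$ is also a compact convex monoid. Choose an idempotent
$E\in\mathcal Z$ of least rank $k$. We have $k\ge1$, since $yEx\ge1-\epsilon>0$. We claim that
\begin{equation}\label{eq:absorb}
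EXE=E\qquad\text{for all }X\in\mathcal Z.
\end{equation}
Put $Y=EXE\in\mathcal Z$. The averages of the positive powers of $Y$ converge to an idempotent
$E'\in\mathcal Z$ with $YE'=E'$ and $E'=EE'E$. The range of $E'$ lies in that of $E$, and by
minimality the two ranges are equal. Hence $E'=E'E=E$. It follows that $Y=YE=YE'=E$.

\emph{Step 2: compression.}
Write $E=VU$ with $UV=I$. If the representation is stochastic, then so is $E$, and we choose $U$
and $V$ stochastic. Let
\[
\mathcal C'=\{(UXV,s):(X,s)\in\mathcal C\},\qquad y'=yV,\qquad x'=Ux.
\]
Since $(UXV)(UX'V)=U(XEX')V$ and $(E,1)\in\mathcal C$, the set $\mathcal C'$ is a compact convex
monoid with identity $(I,1)$. It contains $(Q_u,1-h(u))$ for every $u\in\A^*$. Every
$(Q,s)\in\mathcal C'$ has the following three properties.
\begin{itemize}
\item[(a)] $|y'Qx'-s|\le\epsilon$. Indeed, $y'(UXV)x'=y(EXE)x$, and $(EXE,s)\in\mathcal C$.
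\item[(b)] If $s=1$, then $Q=I$. This follows from \eqref{eq:absorb}.
\item[(c)] $(e^{t(Q-I)},e^{-t(1-s)})\in\mathcal C'$ for all $t\ge0$. Indeed, this pair is the convex
combination $\sum_{j\ge0}e^{-t}\frac{t^j}{j!}(Q^j,s^j)$.
\end{itemize}

\emph{Step 3: a linear bound.}
There is a constant $C$ such that
\begin{equation}\label{eq:lip}
\|Q-I\|\le C(1-s)\qquad\text{for all }(Q,s)\in\mathcal C'.
\end{equation}
Otherwise there are $(Q_j,s_j)\in\mathcal C'$ with $Q_j\ne I$ and $(1-s_j)/\|Q_j-I\|\to0$. Passing
to a subsequence, $(Q_j-I)/\|Q_j-I\|$ converges to a matrix $B$ of norm one. Apply (c) at time
$t/\|Q_j-I\|$ and let $j\to\infty$. This gives $(e^{tB},1)\in\mathcal C'$ for all $t\ge0$. By (b),
$e^{tB}=I$ for all $t\ge0$, so $B=0$, a contradiction. Applied to $(Q_u,1-h(u))$, the bound
\eqref{eq:lip} is the first assertion of the proposition.

\emph{Step 4: separation.}
If $h=0$, take $\Lambda=0$. Otherwise let $\mathcal B$ be the closure of the nonempty set
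\[
\Bigl\{\frac{Q-I}{1-s}\ :\ (Q,s)\in\mathcal C',\ s<1\Bigr\}.
\]
It is compact by \eqref{eq:lip}. It is also convex. To combine two of these quotients with weights
$\theta$ and $1-\theta$, mix the corresponding pairs $(Q,s)$ and $(Q',s')$ with weights
proportional to $\theta/(1-s)$ and $(1-\theta)/(1-s')$. By (c), (a) and continuity,
\[
|y'e^{tB}x'-e^{-t}|\le\epsilon\qquad(B\in\mathcal B,\ t\ge0).
\]
Suppose that $B=\lambda B'$ with $B,B'\in\mathcal B$. Then $y'e^{tB}x'$ is within $\epsilon$ of both
$e^{-t}$ and $e^{-\lambda t}$ for all $t\ge0$. This contradicts $\Delta(\lambda)>2\epsilon$. So the
compact convex sets $\mathcal B$ and $\lambda\mathcal B$ are disjoint, and some linear functional
$\Lambda$ satisfies
\[
\max_{\mathcal B}\Lambda<\min_{\lambda\mathcal B}\Lambda=\lambda\min_{\mathcal B}\Lambda.
\]
As $\lambda>1$, this forces $\min_{\mathcal B}\Lambda>0$. After scaling, $1/\lambda\le\Lambda\le1$
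on $\mathcal B$. If $h(u)>0$, then $(Q_u-I)/h(u)\in\mathcal B$. If $h(u)=0$, then $Q_u=I$. In both
cases the second assertion follows. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:sample}}\label{app:sample}
\begin{proof}
Write $P=\sum_lc_lp_l$, with finitely many acceptance functions $p_l$ that are bounded by multiples
of $h$. By \eqref{eq:ratio} we have $0\le P\le1$, and each $p_l$ is bounded by a multiple of $P$.

\emph{Construction.}
Fix positive integers $N$ and $L$. During a round $u$, run $N$ independent copies of the automaton
for each $p_l$. At the action $\ren$, sample their verdicts, compute
\[
\hat P=\frac1N\sum_lc_l\cdot\#\{\text{accepting copies of the $l$-th automaton}\},
\]
and restart all copies. The variable $\hat P$ ranges over a fixed finite set. For a constant $C_1$
independent of $u$ and $N$,
\[
\E\hat P=P(u),\qquad \operatorname{Var}\hat P\le C_1P(u)/N,\qquad
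\Pr(\hat P\ne0)\le C_1NP(u).
\]
For rounds $u_1,u_2,\dots$ we get independent variables $\hat P_i$ with means $P_i=P(u_i)$. Put
\[
Z_j=\prod_{i\le j}(1-\hat P_i),\qquad z_j=\prod_{i\le j}(1-P_i),\qquad
Y_j=\max\Bigl\{0,\min_{0\le i\le j}Z_i\Bigr\}.
\]
The ordered list of the nonzero values among $\hat P_1,\dots,\hat P_j$ determines $Y_j$.

Our finite LMP stores the states of the copies and this list. It accepts the $j$-th renewal with
probability $Y_j/Y_{j-1}$, except that it refuses if the list would become longer than $L$. States
with $Y_j=0$ are never entered, and actions in $\A$ are never refused. A word with $j$ completed
rounds thus has probability
\[
F_j=\E\bigl[Y_j\cdot\mathbf 1\{\text{at most $L$ of }\hat P_1,\dots,\hat P_j
\text{ are nonzero}\}\bigr].
\]
This is nonincreasing in $j$. We must compare it with $z_j$, the value of $T_P$.

\emph{Error estimate.}
Fix $R>0$, and suppose first that $\sum_{i\le j}P_i\le R+1$. Put $v=C_1(R+1)/N$. By independence,
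$\E Z_i^2\le e^v$ for $i\le j$. The martingale
\[
S_i=\sum_{l\le i}Z_{l-1}(\hat P_l-P_l)
\]
therefore satisfies $\E S_j^2\le ve^v$. Doob's inequality gives
$\E\max_{i\le j}|S_i|\le2\sqrt{ve^v}$.

The errors $e_i=z_i-Z_i$ obey $e_i=(1-P_i)e_{i-1}+S_i-S_{i-1}$. Equivalently,
\[
S_i-e_i=(1-P_i)(S_{i-1}-e_{i-1})+P_iS_{i-1}.
\]
By induction, $S_i-e_i$ lies in the convex hull of $S_0,\dots,S_i$. Hence
$|e_i|\le2\max_{l\le j}|S_l|$. The sequence $z_i$ is nonnegative and nonincreasing, so
$|Y_j-z_j|\le\max_{i\le j}|e_i|$. Markov's inequality bounds the probability that the list
overflows, and we obtain
\[
|F_j-z_j|\le\delta:=4\sqrt{ve^v}+C_1N(R+1)/L.
\]

Now suppose that $\sum_{i\le j}P_i>R+1$. Let $j_0\le j$ be the first index at which the partial sum
exceeds $R$. The previous estimate applies at $j_0$. Thus $z_j\le z_{j_0}\le e^{-R}$ and
$F_j\le F_{j_0}\le e^{-R}+\delta$.

The error is therefore at most $e^{-R}+\delta$ on every word. Choosing first $R$, then $N$ and then
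$L$ large makes it arbitrarily small. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:erg}}\label{app:erg}
\begin{proof}
Let $c\nu[w]\le P(w)\le C\nu[w]$ with $c>0$. Let $\mathcal K$ be the set of all functions on
$\Gamma^*$ that satisfy these bounds. It is convex and compact in the topology of pointwise
convergence. Since $\nu$ is stationary, the maps
\[
(\mathsf Lg)(w)=\sum_{a\in\Gamma}g(aw),\qquad(\mathsf Rg)(w)=\sum_{a\in\Gamma}g(wa)
\]
send $\mathcal K$ to itself. They are affine and commute, and they are continuous by dominated
convergence. Such a map has a fixed point in every nonempty closed convex subset of $\mathcal K$
that it preserves, namely any limit point of the averages of its iterates.

Let $\mathbb K=[0,\infty)$ in the nonnegative case and $\mathbb K=\R$ otherwise. The functions
$w\mapsto y'M_wx$ with $y'\in\mathbb K^d$ form a finitely generated cone, which is therefore closed.
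Its intersection with $\mathcal K$ contains $P$. This intersection is preserved by $\mathsf L$,
because the finite partial sums defining $\mathsf Lg$ lie in the cone. So it contains a fixed point
$P_1(w)=y'M_wx$ of $\mathsf L$.

Keep this $y'$. Consider the functions in $\mathcal K$ that are fixed by $\mathsf L$ and have the
form $w\mapsto y'M_wx'$ with $x'\in\mathbb K^d$. They form a closed convex set that contains $P_1$
and is preserved by $\mathsf R$. We obtain $P_2(w)=y'M_wx'$ in $\mathcal K$ with
$\mathsf LP_2=\mathsf RP_2=P_2$.

By Kolmogorov's extension theorem, $P_2$ defines a stationary measure $\mu$ with
$c\nu\le\mu\le C\nu$. A finite stationary measure that is absolutely continuous with respect to an
ergodic one is a constant multiple of it. Dividing $y'$ by this positive constant completes the
proof. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
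\begin{proof}
Write $f=f_\M$ and $g=f_{\Res(\M)}$. Then $g$ is the hazard of $\N$. Call the words in
$\Gamma=\A^*\ok\cup\A^*\ko$ \emph{blocks}. For $u\in\A^*$ and $a\in\A$,
\begin{equation}\label{eq:blocks}
g(u\,\ok)=f(u),\qquad g(ua\,\ko)=f(u)-f(ua),\qquad g(\ko)=0,\qquad g(ua)=f(u).
\end{equation}
Moreover, $g(\zeta w)=g(\zeta)g(w)$ for every block $\zeta$ and every word $w$.

\emph{The converse statements.}
These formulae and \eqref{eq:trace} show that $f_\N$ depends only on $f$. So if $\M$ is bisimilar
to a finite LMP $\F$, then $\N$ is bisimilar to the finite LMP $\Rep(\Res(\F))$. If $(y,(M_a),x)$
computes $f$, then $g$ is computed by the row vector $(y,0)$, the column vector $\binom x1$ and the
matrices
\[
\begin{pmatrix}M_a&x-M_ax\\0&0\end{pmatrix},\qquad
\begin{pmatrix}xy&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}0&0\\y&0\end{pmatrix}
\]
for $a$, $\ok$ and $\ko$, respectively. Hence $f_\N=T_g$ is rational.

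\emph{An exact representation.}
Assume the hypothesis of (1) or (2). By Corollary~\ref{cor:extract}, $g\asymp P$ for a function $P$
with a representation $(y,(M_a),x)$ of some dimension $d$. In case (1) it is nonnegative and
$d\le(n+1)^2$. In case (2) we have $d\le n^2+1$.

The set $\Gamma$ is countable and $g(\ok)=1$. So we can choose weights $\theta_\zeta>0$ with
$\sum_{\zeta\in\Gamma}\theta_\zeta g(\zeta)=1$. Let $\nu$ be the product measure on
$\Gamma^{\mathbb N}$ with marginal $\theta_\zeta g(\zeta)$. It is stationary and ergodic. The
representation $(y,(\theta_\zeta M_\zeta)_{\zeta\in\Gamma},x)$ computes a function comparable to
$\nu[\,\cdot\,]$, since $g$ is multiplicative on blocks. Apply Lemma~\ref{lem:erg} and look at words
consisting of one block. After cancelling $\theta_\zeta$, we get $g(\zeta)=y'M_\zeta x'$ for all
$\zeta\in\Gamma$. With $x_1=M_\ok x'$ and $x_2=M_\ko x'$, equation \eqref{eq:blocks} becomes
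\begin{equation}\label{eq:exact}
f(u)=y'M_ux_1,\qquad f(u)-f(ua)=y'M_uM_ax_2.
\end{equation}
The first identity proves (2).

\emph{A finite LMP.}
In case (1), all the data in \eqref{eq:exact} are nonnegative. We use Heller's cone construction
\cite{Hel65}. Let $W$ be the span of the vectors $y'M_u$, $u\in\A^*$, and let
$W_+=W\cap[0,\infty)^d$. This pointed polyhedral cone contains $y'$ and is preserved by each $M_a$,
$a\in\A$. An extreme ray of $W_+$ is determined by its support. Hence $W_+$ has a generating set
$v_1,\dots,v_N$ with $N\le2^d$.

By \eqref{eq:exact} and linearity, $vx_1-vM_ax_1=vM_ax_2$ for all $v\in W$. Therefore
\begin{equation}\label{eq:mono}
0\le vM_ax_1\le vx_1\qquad(v\in W_+,\ a\in\A).
\end{equation}
Scale the generators so that $v_ix_1\in\{0,1\}$, and let $J=\{i:v_ix_1=1\}$. For $i\notin J$,
iterating \eqref{eq:mono} gives $v_iM_ux_1=0$ for all $u\in\A^*$. Choose nonnegative coefficients
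with
\[
y'=\sum_j\pi_jv_j,\qquad v_iM_a=\sum_jt_a(i,j)\,v_j.
\]
Then $\sum_{j\in J}\pi_j=y'x_1=1$, and $\sum_{j\in J}t_a(i,j)=v_iM_ax_1\le1$ for $i\in J$. So the
restrictions of $(\pi_j)$ and $(t_a)$ to $J$ define an LMP. By induction on $|u|$, its state $i$
accepts $u$ with probability $v_iM_ux_1$. Its trace function is therefore $f$, and it has at most
$2^{(n+1)^2}$ states. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
\begin{proof}
Write $f=f_\M$, $\nu=\nu_\M$ and $g(u)=\ell K_u\psi=\rho^{|u|}\nu[u]$. For each $a$, the measures
$\pi K_a$ and $\ell K_a$ are comparable to $m$, and $\psi$ is comparable to $1$. Hence $f\asymp g$.

\emph{Necessity.}
If $D_\lin(\Rep(\M))<1/2$, then Corollary~\ref{cor:extract} gives a representation $(y,(M_a),x)$ of
a function comparable to $f$. If $D_\fin(\Rep(\M))<1/2$, it gives a nonnegative one. The
representation $(y,(M_a/\rho),x)$ then computes a function comparable to $\nu[\,\cdot\,]$. By
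Lemma~\ref{lem:erg}, $\nu$ is rational in the first case and hidden Markov in the second.

\emph{Sufficiency in (2).}
We use Birkhoff's contraction theorem \cite{Bir57} in the following form. There are $C$ and
$\vartheta<1$ such that, for all words $u,v$ of length $L\ge1$, each of the two positive functions
\[
\frac{\mathrm d(\pi K_u)}{\mathrm d(\ell K_u)},\qquad\frac{K_v1}{K_v\psi}
\]
has supremum at most $1+C\vartheta^L$ times its infimum. Call these infima $\alpha(u)$ and
$\alpha'(v)$. Define
\[
q(w)=\begin{cases}
f(w)/g(w)&\text{if }|w|<2L,\\
\alpha(u)\,\alpha'(v)&\text{if }w=uzv\text{ with }|u|=|v|=L.
\end{cases}
\]
Then $P=qg$ satisfies $P\le f\le(1+C\vartheta^L)^2P$. The positive function $q$ is computed by a
deterministic finite automaton with outputs. If $\nu$ is rational, then so are $g$ and $P$. Letting
$L\to\infty$ gives $\lambda_\lin(f)=1$, and Theorem~\ref{thm:char} yields $D_\lin(\Rep(\M))=0$.

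\emph{Sufficiency in (1).}
Suppose that $\nu$ is hidden Markov. Then $g$ has a nonnegative representation $(y,(M_a),x)$. Delete
the indices that lie on no path of positive weight from $y$ to $x$. For the remaining indices $i,j$
there are words $u_i,v_j$ with $(yM_{u_i})_i>0$ and $(M_{v_j}x)_j>0$. Hence
\[
(M_w)_{ij}\le C'g(u_iwv_j)\le C''\gamma^{|w|}
\]
with constants independent of $w$. So there is $L_0\ge1$ such that $M_w$ is substochastic whenever
$|w|=L_0$.

Consider a probabilistic automaton with a rejecting sink and states $(i,z)$, where $z$ is a word of
length less than $L_0$. It starts with $z$ empty and with $i$ distributed proportionally to $y$. It
appends each input letter to $z$. When $z$ reaches length $L_0$, it updates $i$ by $M_z$, sends the
missing mass to the sink, and empties $z$. In state $(i,z)$ it accepts with probability $c(M_zx)_i$,
where $c>0$ is a sufficiently small constant. Its acceptance function is a positive multiple of $g$.

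Taking the product with the automaton for $q$, we see that $P=qg$ is a positive multiple of an
acceptance function. Since $P\le f$, it is $f$-admissible. Thus $\lambda_\fin(f)=1$, and
Theorem~\ref{thm:char} yields $D_\fin(\Rep(\M))=0$. \qed
\end{proof}

\end{document}
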